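\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Compliance of mechanical systems from the step response: non-decaying transients and the optimal worst-case rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zwart, Veldman, and Sharifi showed that the mass, velocity, and compliance terms of a mechanical system can be read off from its step response, provided that the transient tends to zero. Here this assumption is removed. For symmetric non-negative stiffness and damping forms, with the damping bounded on the energy space, the time and frequency domain expansions exist for all loads if and only if two coercivity conditions hold. Their coefficients then coincide and are given in closed form, also for non-proportional and boundary damping. Furthermore, if the transient is bounded and the flexible part of the transfer function is holomorphic and bounded for $|s|<r$, then weighted averages of the response over $[0,T]$ converge exponentially to the three terms. For the mechanical systems above the error in the compliance is $O(T^2e^{-2rT/(3\sqrt3)})$. In the worst case over scalar outputs with this radius, no method, linear or not, has a better order. The optimal order is also found when a decay rate of the transient is known.
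\end{abstract}

\noindent
{\bf Keywords}: Compliance, Step response, Non-proportional damping, Boundary control systems, Optimal recovery.

\noindent
{\bf AMS subject classification.} 93B11, 93C20, 93C80, 47D06, 30E10.

\section{Introduction}
\label{sec:1}

Feedforward controllers for flexible structures are designed from a few low frequency terms of the transfer function $G(s)$, see \cite{KHZ}. For a structure with rigid body modes these are the coefficients of $1/s^2$, $1/s$, and $1$, and the last one is called the compliance. Since $G$ is seldom known in closed form, it is attractive to find these coefficients from a simulated or measured step response.

Zwart, Veldman, and Sharifi \cite[Theorems 1 and 4]{ZVS} proved that this is possible when the step response is a quadratic polynomial plus a transient that tends to zero. In that case the coefficients of the polynomial satisfy three static equations and equal the low frequency terms of $G$. The decay of the transient is a hypothesis of these theorems, and it fails as soon as one excited mode is undamped. The general formulas for the coefficients in \cite[Theorems 3 and 6]{ZVS} need compact resolvents and proportional damping. Finally, it is left open how long the response must be recorded to reach a given accuracy.

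The present paper addresses these three points. For systems given by symmetric non-negative forms, a static condition is shown to be necessary and sufficient for the existence of either expansion for all loads, and the coefficients are computed. Compactness, proportionality, and decay are not needed. The main result, Theorems \ref{thm:upper}--\ref{thm:lower}, is quantitative. Let the transient be $O(e^{-\sigma t})$, where $\sigma=0$ is allowed, and let the flexible part of $G$ be holomorphic and bounded for $|s|<r$, with $r>\sigma$. Then the three terms can be recovered from the record on $[0,T]$ with an error $e^{-\gamma T}$ times a power of $T$. The exponent $\gamma$ is explicit, it exceeds $\sigma$, and it equals $2r/(3\sqrt3)$ for $\sigma=0$. This upper bound makes no assumption on the operators, so it also applies to the non-symmetric models allowed in \cite{ZVS}. For scalar outputs the exponent is optimal in the worst case. For transients generated by contraction semigroups, so is the power of $T$.

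Several ingredients have a history. Flexibilities of free structures are classical \cite{GBJ,GR}, and finite-dimensional models with general viscous damping are treated in \cite{Gruber}. For matrices, the formula for the compliance given below amounts to a Schur complement computation. The zero eigenvalue of second order equations with unbounded damping is split off in \cite{KW}. Exponential suppression of undamped oscillations by a window goes back to Dolph \cite{Dolph}, and errors $e^{-c\sqrt T}$ for decaying waves, with a window that uses no spectral information, are obtained in \cite{TL}. The weights constructed here are continuous-time relatives of Faber polynomials, which yield asymptotically optimal iterations for linear equations \cite{ENV}. The closest result of this kind is that of Beckermann and Crouzeix \cite{BC}, who bound Faber polynomials of a bounded operator for a convex set with a disc removed. The exponential factor in the weights is used as in Carleman's formulas \cite{Aiz}, and the factor that vanishes at two corner points is borrowed from Newman \cite{New}.

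Section \ref{sec:2} fixes the model and explains the idea behind the weights. The two expansions are characterized and computed in Section \ref{sec:3}. Section \ref{sec:4} contains the upper and lower bounds for a finite record. A string and a beam are worked out in Section \ref{sec:5}.

\section{Compliance in the frequency and the time domain}
\label{sec:2}

Let $X$ be a complex Hilbert space with norm $\|\cdot\|$, whose inner product contains the mass distribution. The stiffness is a closed, densely defined, non-negative Hermitian form $a$ with domain $V$. The notation $a(v)=a(v,v)$ is used, and $\|v\|_V^2=a(v)+\|v\|^2$. The damping is a non-negative Hermitian form $d$ that is bounded on $V$. Let $V\subseteq X\subseteq V^*$, where $V^*$ is the antidual, and let $K,D\in\mathcal L(V,V^*)$ represent $a$ and $d$. By the Cauchy--Schwarz inequality, $a(v)=0$ implies $Kv=0$, and $d(v)=0$ implies $Dv=0$. The model is
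\begin{equation}
\label{eq:sys}
\ddot\omega(t)+D\dot\omega(t)+K\omega(t)=B_0u(t)+B_1\dot u(t),\qquad B_0,B_1\in\mathcal L(U,V^*),
\end{equation}
starting from rest, where $U$ is a Hilbert space. Boundary forces are elements of $V^*$ and boundary dampers are part of $d$. For instance, the boundary controlled string and beam of \cite{ZVS} have this form.

By the Lax--Milgram lemma, $Z(s)=s^2+sD+K:V\to V^*$ is invertible for $\re s>0$. The transfer function is $G(s)=Z(s)^{-1}(B_0+sB_1)$. On $V\times X$ define
\[
A(w,v)=(v,-Kw-Dv),\qquad \mathbf D(A)=\{(w,v)\in V\times V\mid Kw+Dv\in X\},
\]
and let $\pi_1,\pi_2$ be the coordinate projections. If $Z(s)$ is invertible, then so is $s-A$, and
\begin{equation}
\label{eq:res}
\pi_1(s-A)^{-1}(w,v)=Z(s)^{-1}(v+sw+Dw).
\end{equation}
Since $A-\frac12$ is dissipative, $A$ generates a $C_0$-semigroup. The energy seminorm $\|(w,v)\|_e=(a(w)+\|v\|^2)^{1/2}$ does not increase along its orbits.

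Let $\omega^f$ denote the response to a constant load $f\in V^*$. With $g=(K+1)^{-1}f$, it is the sum of $g$ and the mild solution with load $g\in X$ and initial state $(-g,0)$. So $\omega^f$ is continuous in $V$ and continuously differentiable in $X$, and its Laplace transform is $Z(s)^{-1}f/s$. The response of \eqref{eq:sys} to a step of height $u_0$ is
\begin{equation}
\label{eq:step}
\omega=\omega^{f_0}+\dot\omega^{f_1},\qquad f_0=B_0u_0,\quad f_1=B_1u_0,
\end{equation}
with Laplace transform $G(s)u_0/s$. The two expansions to be compared are
\begin{align}
\label{eq:G}
G(s)&=\frac{G_2}{s^2}+\frac{G_1}{s}+G_0+G_{st}(s),\qquad G_{st}(0)=0,\\
\label{eq:om}
\omega(t)&=\omega_2\frac{t^2}{2}+\omega_1t+\omega_0+\omega_{st}(t).
\end{align}
The subscript $st$ is kept from \cite{ZVS}, although stability is not assumed.

If $\omega_{st}$ does not decay, waiting for a steady state is of no use. Instead, $\omega_j$ will be approximated by $\int_0^Th_j(t)\omega(t)\,dt$. The Laplace transform of the transient is holomorphic in the union of a half-plane and a disc around zero. Let $\psi$ map this union conformally onto the right half-plane, with $\psi(s)\sim s$ at infinity. Then $e^{T\psi(s)}$ grows like $e^{Ts}$, and so it defines a weight that vanishes for $t>T$. Its modulus is one on the boundary of the union, but $e^{T\psi(0)}$ at the origin. The pole at zero is therefore amplified exponentially relative to all other singularities.

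\section{Compliances for systems with non-proportional damping}
\label{sec:3}

The rigid body modes are split into undamped and damped ones by setting
\[
N=\ker K,\qquad N_0=N\cap\ker D,\qquad N_1=N\ominus N_0,\qquad W=V\cap N^\perp .
\]
Orthogonality refers to $X$. The norms of $V$ and $X$ agree on $N$, and $V=N_0\oplus N_1\oplus W$. The system is said to satisfy the \emph{gap condition} if there are $\lambda,\mu>0$ such that
\begin{equation}
\label{eq:gap}
a(w)\ge\lambda\|w\|^2\quad(w\in W),\qquad d(n)\ge\mu\|n\|^2\quad(n\in N_1).
\end{equation}
If $V$ is compactly embedded in $X$, this holds for every damping $d$. Under \eqref{eq:gap} there is a $\beta\ge0$ with $d(w)\le\beta a(w)$ on $W$. Put
\[
\tau=\lambda^{-1/2}+\big(\beta^{1/2}+\mu^{-1/2}\big)^2,
\]
with $\mu=\infty$ if $N_1=\{0\}$. For $f\in V^*$, let $Pf\in N_0$, $Qf\in N_1$, and $Sf\in W$ solve the coercive static problems
\begin{align*}
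\langle Pf,\phi\rangle&=\langle f,\phi\rangle\quad(\phi\in N_0),\\
d(Qf,\phi)&=\langle f,\phi\rangle\quad(\phi\in N_1),\\
a(Sf,\phi)&=\langle f,\phi\rangle\quad(\phi\in W).
\end{align*}
Note that $QD$ is the $d$-orthogonal projection of $V$ onto $N_1$, and that $KSf=f$ whenever $f$ annihilates $N$. Finally, define
\begin{equation}
\label{eq:C}
C=(I-QD)S(I-DQ)-Q^2\in\mathcal L(V^*,V).
\end{equation}
The first lemma describes the space in which the transient evolves.

\begin{lemma}
\label{lem:H}
Assume \eqref{eq:gap}. The closed subspace
\[
H=\{(w,v)\in V\times X\mid w\perp N_0,\ \langle v,\phi\rangle+d(w,\phi)=0\mbox{ for all }\phi\in N\}
\]
is invariant under $e^{tA}$, and $\|w\|\le\tau\|(w,v)\|_e$ on $H$. Hence $(H,\|\cdot\|_e)$ is a Hilbert space on which $e^{tA}$ is a contraction semigroup. Its generator $A_H$ is invertible, and $\|A_H^{-1}\|\le\tau$.
\end{lemma}
{\bf Proof} For $\phi\in N$, the quantity $\langle v,\phi\rangle+d(w,\phi)$ is constant along classical orbits, and by density along all orbits. For $\phi\in N_0$ it is the derivative of $\langle w,\phi\rangle$. This proves the invariance.

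Let $(w,v)\in H$ with $\|(w,v)\|_e\le1$, and write $w=w'+n$ with $w'\in W$, $n\in N_1$. The definition of $H$ gives
\[
n=-QDw'-Qv,\qquad w=(I-QD)w'-Qv .
\]
Both $d(QDw')$ and $d((I-QD)w')$ are at most $d(w')\le\beta$. From $d(Qv)=\langle v,Qv\rangle$ it follows that $d(Qv)\le1/\mu$. With $\delta=\beta^{1/2}+\mu^{-1/2}$ this yields
\[
d(w)^{1/2}\le\delta,\qquad \|n\|\le\mu^{-1/2}\delta,\qquad \|w\|\le\lambda^{-1/2}+\mu^{-1/2}\delta\le\tau .
\]
So on $H$ the energy norm is equivalent to the norm of $V\times X$.

An element of $\ker A$ has zero energy, and thus $A_H$ is injective. Set $\tilde w=-(I-QD)S(v+Dw)-Qw$. Since $v+Dw$ annihilates $N$, there holds $K\tilde w=-v-Dw$, that is, $A(\tilde w,w)=(w,v)$. Moreover, $\tilde w$ and $w$ are orthogonal to $N_0$, and $d(\tilde w,\phi)=-\langle w,\phi\rangle$ for $\phi\in N_1$. Hence $(\tilde w,w)\in H$. Up to an element of $N\times\{0\}$, this vector equals
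\[
(-Sv,w')+(-SDw,n).
\]
The first term has energy norm at most $\lambda^{-1/2}$, because $a(Sv)\le\|v\|^2/\lambda$ and $\|w'\|^2\le a(w)/\lambda$. From $a(SDw)=d(w,SDw)$ it follows that $a(SDw)^{1/2}\le\beta^{1/2}\delta$. So the second term has energy norm at most $\beta^{1/2}\delta+\mu^{-1/2}\delta=\delta^2$.
\hfill$\Box$
\medskip

The static equations of \cite{ZVS} for a load $f$ are
\begin{equation}
\label{eq:chain}
K\omega_2=0,\qquad D\omega_2+K\omega_1=0,\qquad \omega_2+D\omega_1+K\omega_0=f .
\end{equation}
As in \cite[Theorem 2]{ZVS}, testing the second one with $\omega_2$ gives $d(\omega_2)=0$. So with or without \eqref{eq:gap}, every solution in $V^3$ satisfies
\begin{equation}
\label{eq:test}
\omega_2\in N_0,\qquad\omega_1\in N,\qquad \langle\omega_2,\phi\rangle+d(\omega_1,\phi)=\langle f,\phi\rangle\quad(\phi\in N).
\end{equation}
In \cite{ZVS} the remaining freedom is fixed by the decay of the transient. The next theorem replaces this by two static conditions.

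\begin{theorem}
\label{thm:formula}
Assume \eqref{eq:gap}. Then \eqref{eq:G} and \eqref{eq:om} hold with $G_ju_0=\omega_j$ and
\begin{equation}
\label{eq:coef}
\omega_2=Pf_0,\qquad\omega_1=Qf_0+Pf_1,\qquad\omega_0=Cf_0+Qf_1 .
\end{equation}
These vectors form the only solution of \eqref{eq:chain} with $f=f_0$ for which
\begin{equation}
\label{eq:side}
\omega_0\perp N_0,\qquad \langle\omega_1,\phi\rangle+d(\omega_0,\phi)=\langle f_1,\phi\rangle\quad(\phi\in N).
\end{equation}
The states $x_k=-(Cf_k,Qf_k)$ lie in $H$, and
\begin{equation}
\label{eq:trans}
\omega_{st}(t)=\pi_1e^{tA}x_0+\pi_2e^{tA}x_1 .
\end{equation}
Furthermore, $G_{st}$ is holomorphic for $|s|<1/\tau$, and with $E=\tau\|x_0\|_e+\|x_1\|_e$,
\begin{equation}
\label{eq:bounds}
\|\omega_{st}(t)\|\le E,\qquad \|G_{st}(s)u_0\|\le\frac{\tau|s|}{1-\tau|s|}\,E .
\end{equation}
\end{theorem}
{\bf Proof} Let $f\in V^*$. The functional $f-DQf-Pf$ annihilates $N$, and $SPf=0$. Since $KQ=0$, it follows that $KCf=f-DQf-Pf$. So $(Pf,Qf,Cf)$ solves \eqref{eq:chain}. Moreover, $Cf\in W\oplus N_1$, and $d(Cf,\phi)=-d(Q^2f,\phi)=-\langle Qf,\phi\rangle$ for $\phi\in N_1$. Hence $x=-(Cf,Qf)\in H$. By \eqref{eq:chain} and \eqref{eq:res},
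\[
Z(s)\left[\frac{Pf}{s^3}+\frac{Qf}{s^2}+\frac{Cf}{s}+\pi_1(s-A)^{-1}x\right]=\frac fs,\qquad \re s>0 .
\]
Uniqueness of the Laplace transform gives
\begin{equation}
\label{eq:omf}
\omega^f(t)=\tfrac12t^2Pf+tQf+Cf+\pi_1e^{tA}x .
\end{equation}
Together with \eqref{eq:step}, this proves \eqref{eq:om}, \eqref{eq:coef}, and \eqref{eq:trans}. Transforming \eqref{eq:om} gives \eqref{eq:G} with
\[
G_{st}(s)u_0=s\,\pi_1(s-A_H)^{-1}x_0+s\,\pi_2(s-A_H)^{-1}x_1 .
\]
The holomorphy and the bounds \eqref{eq:bounds} follow from Lemma \ref{lem:H} and a Neumann series.

The vectors \eqref{eq:coef} satisfy \eqref{eq:chain} because $KP=DP=KQ=0$. They satisfy \eqref{eq:side} because $x_0\in H$ and $\langle Pf_1,\phi\rangle+d(Qf_1,\phi)=\langle f_1,\phi\rangle$ on $N$. For uniqueness, let $f_0=f_1=0$. Taking $\phi=\omega_2$ and then $\phi=\omega_1$ in \eqref{eq:test} gives $\omega_2=0$ and $\omega_1\in N_0$. Now \eqref{eq:side} with $\phi=\omega_1$ gives $\omega_1=0$, so that $\omega_0\in N$. Finally, \eqref{eq:side} with $\phi=\omega_0$ gives $\omega_0\in N_0\cap N_0^\perp=\{0\}$.
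\hfill$\Box$
\medskip

For proportional damping $QDS=SDQ=0$, and \eqref{eq:coef} reduces to the modal sums in \cite[Theorems 3 and 6]{ZVS}. The following theorem shows that the gap condition cannot be weakened if all loads are to be allowed. It also gives the implication from the frequency domain to the time domain.

\begin{theorem}
\label{thm:equiv}
For forms $a$ and $d$ as in Section \ref{sec:2}, the following are equivalent.
\begin{itemize}
\item[(a)] For every $f\in V^*$, the response $\omega^f$ is a $V$-valued polynomial of degree at most two plus a function that is bounded in $V$.
\item[(b)] $s^2Z(s)^{-1}$ extends holomorphically to a neighbourhood of zero, with values in $\mathcal L(V^*,V)$.
\item[(c)] For every $f\in V^*$, the equations \eqref{eq:chain} have a solution in $V^3$.
\item[(d)] The gap condition \eqref{eq:gap} holds.
\end{itemize}
\end{theorem}
{\bf Proof} By \eqref{eq:omf} and Lemma \ref{lem:H}, (d) implies (a) and (b).

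Each of (a) and (b) implies that $Z(s)^{-1}f=\omega_2/s^2+\omega_1/s+w(s)$, where $w(s)$ stays bounded in $V$ as $s\downarrow0$. Applying $Z(s)$ gives
\[
f=\frac{K\omega_2}{s^2}+\frac{D\omega_2+K\omega_1}{s}+\omega_2+D\omega_1+Kw(s)+O(s).
\]
So the first two equations in \eqref{eq:chain} hold, and any weak limit point $\omega_0$ of $w(s)$ satisfies the third. This proves (c).

Now assume (c). If $f$ annihilates $N$, then \eqref{eq:test} gives $\omega_2=0$ and $D\omega_1=0$, so that $f=K\omega_0$. Thus $K$ maps $W$ bijectively onto the annihilator of $N$. By the open mapping theorem, $\|w\|_V\le c\|Kw\|_{V^*}\le c\,a(w)^{1/2}$ on $W$ for some $c$. If $f\in N_1$, then \eqref{eq:test} gives $d(\omega_1,\phi)=\langle f,\phi\rangle$ for $\phi\in N_1$, and here $\omega_1$ may be replaced by its component in $N_1$. Hence the bounded, non-negative, injective operator that represents $d$ on $N_1$ is onto, and therefore coercive.
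\hfill$\Box$
\medskip

In the compact case, the classical stability criterion shows exactly which systems are excluded by the decay hypothesis.

\begin{corollary}
\label{cor:decay}
Let $V$ be compactly embedded in $X$, so that Theorem \ref{thm:formula} applies. The transient of $\omega^f$ tends to zero for every $f\in V^*$ if and only if $\ker D$ contains no eigenvector of $K$ with a positive eigenvalue.
\end{corollary}
{\bf Proof} If $Kv=\xi^2v$ and $Dv=0$ with $\xi>0$, then $\omega^v(t)=\xi^{-2}(1-\cos\xi t)v$. Suppose that there is no such $v\ne0$. For real $\xi\ne0$, the operator $Z(i\xi)$ is a compact perturbation of the isomorphism $K+1+i\xi D$. It is injective, because $\im\langle Z(i\xi)v,v\rangle=\xi d(v)$. So $i\xi-A$ is invertible, and by continuity from the right half-plane its inverse preserves $H$. By Lemma \ref{lem:H}, $A_H$ then has no spectrum on the imaginary axis. A bounded semigroup with this property is strongly stable \cite{AB,LV}.
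\hfill$\Box$

\section{Compliances from a finite record}
\label{sec:4}

Let $0\le\sigma<r$ and $\Pi=\{\re s>-\sigma\}\cup\{|s|<r\}$. A continuous scalar signal
\[
y(t)=y_2\frac{t^2}{2}+y_1t+y_0+y_{st}(t),\qquad t\ge0,
\]
is said to be \emph{of type} $(\sigma,r)$ if the Laplace transform $Y_{st}$ of $y_{st}$ extends holomorphically to $\Pi$ and
\[
L=\sup_{t\ge0}e^{\sigma t}|y_{st}(t)|<\infty,\qquad M=r\sup_{|s|<r}|Y_{st}(s)|<\infty .
\]
If $y$ is a step response, the $y_j$ are then the low frequency terms of its transfer function. Let $L_*\in[L,\infty]$ be the infimum of the total variations of all complex measures $\nu$ with
\begin{equation}
\label{eq:nu}
e^{\sigma t}y_{st}(t)=\int_{\mathbb R}e^{i\eta t}\,d\nu(\eta),\qquad t\ge0 .
\end{equation}
Every contraction semigroup $\mathcal T(t)$ on a Hilbert space has a unitary dilation \cite{SNF}. So by the spectral theorem,
\begin{equation}
\label{eq:dil}
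e^{\sigma t}y_{st}(t)=\langle \mathcal T(t)x,x'\rangle\quad\mbox{implies}\quad L_*\le\|x\|\,\|x'\| .
\end{equation}
Write $\sigma=r\sin\alpha$ with $0\le\alpha<\pi/2$, and define
\begin{equation}
\label{eq:gamma}
p=\frac{2\pi}{3\pi-2\alpha},\qquad \gamma=r\,p\cos\alpha\,\cot\Big(p\big(\tfrac\pi2-\alpha\big)\Big).
\end{equation}
Since $p<1$ and $x\cot x$ is strictly decreasing on $(0,\pi/2]$, there holds $\gamma>\sigma$. For $\sigma=0$,
\[
\gamma=\frac{2r}{3\sqrt3}\approx0.385\,r .
\]
Throughout this section $c$ denotes a constant that depends only on $\sigma/r$.

\begin{theorem}
\label{thm:upper}
For every $T\ge1/r$ there are real weights $h_0,h_1,h_2$ on $[0,T]$, depending only on $\sigma$, $r$, and $T$, such that every signal of type $(\sigma,r)$ satisfies
\[
\left|y_j-\int_0^Th_j(t)y(t)\,dt\right|\le c\,r^j(rT)^{2-j}e^{-\gamma T}\Big(M+\min\big\{L_*,\sqrt{rT}\,L\big\}\Big)
\]
for $j=0,1,2$. Moreover, $\|h_j\|_{L^1}\le c\,r^j(rT)^{5/2-j}$.
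\end{theorem}

The last bound means that errors in the record are amplified at most polynomially. Replacing $y(t)$ by $y(t/r)$ preserves $L$, $L_*$, and $M$, and divides $y_j$ by $r^j$. So $r=1$ is assumed in the proof, which is based on two lemmas.

Put $b=\cos\alpha$ and $s_\pm=-\sigma\pm ib$. The boundary $\Gamma$ of $\Pi$, oriented upwards, consists of the arc $\Gamma_0=\{|s|=1,\ \re s\le-\sigma\}$ and the pair of rays $\Gamma_1=\{-\sigma+i\xi\mid|\xi|\ge b\}$. For $\varepsilon>0$ and $|s|\le1$,
\begin{equation}
\label{eq:shift}
\re s<-\tfrac\varepsilon2\ \Rightarrow\ |s+\varepsilon|<1,\qquad
\re s\ge-\tfrac\varepsilon2\ \Rightarrow\ \re(s+\varepsilon)\ge\tfrac\varepsilon2 .
\end{equation}
In particular, $\overline\Pi+\varepsilon\subseteq\Pi$. The M\"obius map $(s-s_-)/(s-s_+)$ takes $\Pi$ onto the sector $0<\arg<3\pi/2-\alpha=\pi/p$. With this choice of the argument, define
\[
\theta(s)=\frac1{2i}\log\frac{s-s_-}{s-s_+},\qquad \psi(s)=bp\cot\big(p\,\theta(s)\big).
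\]

\begin{lemma}
\label{lem:psi}
The function $\psi$ has the following properties.
\begin{itemize}
\item[(i)] It maps $\Pi$ conformally onto the right half-plane, is continuous on $\overline\Pi$, and is purely imaginary on $\Gamma$. Moreover, $\psi(\bar s)=\overline{\psi(s)}$, $\psi(0)=\gamma$, and $\psi(s)-s$ is bounded on $\overline\Pi$.
\item[(ii)] $(s^2+2\sigma s+1)\psi'(s)=\psi(s)^2+b^2p^2$. In particular, $\psi'(0)>0$.
\item[(iii)] Its restriction to $\re s>-\sigma$ extends to a holomorphic function $\psi_1$ on $\mathbb C\setminus[s_-,s_+]$, and $\re\psi_1(s)\le0$ for $\re s<-\sigma$.
\item[(iv)] $\re\psi(i\xi)\le\gamma$ for all real $\xi$.
\end{itemize}
\end{lemma}
{\bf Proof} The function $p\theta$ maps $\Pi$ onto the strip $0<\re<\pi/2$, which the cotangent maps onto the right half-plane. At the corners $\psi$ has the limits $\pm ibp$. Furthermore, $\theta$ is real on the real axis, $\theta(0)=\pi/2-\alpha$, and $\theta(s)=b/(s+\sigma)+O(|s|^{-3})$ at infinity. This gives (i). Part (ii) follows from $\theta'(s)=-b/(s^2+2\sigma s+1)$. For (iii), use the principal branch of the logarithm. Then $\theta\ne0$ and $|\re\theta|<\pi/2$ off the segment, and $\re\theta<0$ for $\re s<-\sigma$.

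For (iv), consider $\re\psi(-\sigma+i\xi)$. It vanishes for $|\xi|\ge b$. For $|\xi|<b$ there holds $\re\theta=\pi/2$, while $|\im\theta|$ increases with $|\xi|$. Since $\re\cot(x+iy)=\sin2x/(\cosh2y-\cos2x)$, this function of $\xi$ is even and non-increasing in $|\xi|$. That settles the case $\sigma=0$. For $\sigma>0$, the bounded harmonic function $\re(\psi(s)-s-\sigma)$ on $\re s>-\sigma$ is the Poisson integral of these boundary values. A convolution of two non-negative, even functions that are non-increasing in $|\xi|$ is largest at zero, and (iv) follows.
\hfill$\Box$
\medskip

For a polynomial $q$ of degree at most two, let $|q|$ be the largest modulus of its coefficients, and set
\begin{equation}
\label{eq:F}
\begin{gathered}
\rho(s)=\frac{s^2+2\sigma s+1}{(s+2)^6},\qquad F(s)=e^{T\psi(s)}\rho(s)q(s),\\
g(t)=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}F(s)e^{-st}\,ds .
\end{gathered}
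\end{equation}
Note that $\rho(s_\pm)=0$.

\begin{lemma}
\label{lem:g}
Let $T\ge1$. For $k=0,1,2$ and for every signal of type $(\sigma,1)$,
\begin{align}
\label{eq:mom}
\left|\int_0^Tg(t)\,t^k\,dt-F^{(k)}(0)\right|&\le c|q|,\\
\label{eq:rem}
\left|\int_0^Tg(t)y_{st}(t)\,dt\right|&\le c|q|\Big(M+\min\big\{L_*,\sqrt T L\big\}\Big).
\end{align}
\end{lemma}
{\bf Proof} By Lemma \ref{lem:psi}(i), $F(s)e^{-sT}=O(|s|^{-2})$ on $\overline\Pi$. Closing the contour to the right shows that $g(t)=0$ for $t\ge T$. So by Fubini's theorem, every polynomially bounded continuous function $x$ with Laplace transform $\hat x$ satisfies
\begin{equation}
\label{eq:pars}
\int_0^Tg(t)x(t)\,dt=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}F(s)\hat x(s)\,ds .
\end{equation}
Take $x(t)=t^k$ and move the contour to $\Gamma$. The residue at zero is $F^{(k)}(0)$, and $|F(s)|\le c|q||s|^{-2}$ on $\Gamma$. This proves \eqref{eq:mom}.

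Next take $x(t)=e^{-\varepsilon t}y_{st}(t)$. By \eqref{eq:shift}, $\hat x(s)=Y_{st}(s+\varepsilon)$ is holomorphic and bounded on $\overline\Pi$. So the contour in \eqref{eq:pars} can be moved to $\Gamma$, this time without a residue. The two parts of $\Gamma$ are estimated separately as $\varepsilon\downarrow0$.

On the part of $\Gamma_0$ where $\re s<-\varepsilon/2$ there holds $|\hat x|\le M$. For small $\varepsilon$, the rest of $\Gamma_0$ is empty if $\sigma>0$. If $\sigma=0$, it has length $O(\varepsilon)$, and there $|\hat x|\le2L/\varepsilon$ and $|\rho|=O(\varepsilon)$. So in the limit $\Gamma_0$ contributes at most $c|q|M$.

To treat $\Gamma_1$, put $\varphi(\xi)=F(-\sigma+i\xi)$ for $|\xi|\ge b$ and $\varphi(\xi)=0$ otherwise, and let
\[
k(t)=\frac1{2\pi}\int_{\mathbb R}\varphi(\xi)e^{-i\xi t}\,d\xi .
\]
The function $\varphi$ is continuous because $\rho(s_\pm)=0$. By Lemma \ref{lem:psi}(i) and (ii), $\|\varphi\|_{L^2}\le c|q|$ and $\|\varphi'\|_{L^2}\le cT|q|$. Splitting at $|t|=T$ and using Plancherel's theorem gives
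\[
\|k\|_{L^1}\le\sqrt{2T}\,\|k\|_{L^2}+\sqrt{2/T}\,\|tk\|_{L^2}\le c\sqrt T|q| .
\]
By Fubini's theorem the contribution of $\Gamma_1$ equals $\int_0^\infty k(t)e^{(\sigma-\varepsilon)t}y_{st}(t)\,dt$. It converges to
\begin{equation}
\label{eq:rays}
\int_0^\infty k(t)e^{\sigma t}y_{st}(t)\,dt,
\end{equation}
which is bounded by $c|q|\sqrt TL$.

It remains to bound \eqref{eq:rays} by $c|q|L_*$. In view of \eqref{eq:nu}, it suffices to show that
\begin{equation}
\label{eq:unif}
\left|\int_0^\infty k(t)e^{i\eta t}\,dt\right|\le c|q|,\qquad\eta\in\mathbb R .
\end{equation}
By continuity it may be assumed that $|\eta|\ne b$. With $\zeta=-\sigma-\varepsilon+i\eta$,
\[
\int_0^\infty k(t)e^{(i\eta-\varepsilon)t}\,dt=\frac1{2\pi i}\int_{\Gamma_1}\frac{F(s)}{s-\zeta}\,ds .
\]
By Lemma \ref{lem:psi}(iii), $F$ continues from $\Gamma_1$ into the two quadrants $\{\re s\le-\sigma,\ \pm\im s\ge b\}$ as $F_1=e^{T\psi_1}\rho q$, and there
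\[
|F_1(s)|\le c|q|\,|s-s_\pm|\,(1+|s|)^{-3}.
\]
Rotate the two rays of $\Gamma_1$ onto the horizontal rays $s_\pm-[0,\infty)$. At most one residue $F_1(\zeta)$ is picked up, and it is bounded by $c|q|$. In the integrals over the horizontal rays $\varepsilon$ may be sent to zero, since $|\eta|\ne b$. After that, $|s-\zeta|\ge|s-s_\pm|$ on these rays, so both integrals are bounded by $c|q|$. This proves \eqref{eq:unif}.
\hfill$\Box$
\medskip

\noindent
{\bf Proof of Theorem \ref{thm:upper}} Let $q_j$ be the Taylor polynomial of degree two at zero of $s^je^{-T\psi(s)}/\rho(s)$. Its coefficients are real, and
\[
|q_j|\le c\,T^{2-j}e^{-\gamma T}.
\]
Let $F_j$ and $g_j$ be given by \eqref{eq:F} with $q=q_j$. Then $g_j$ is real and $F_j(s)=s^j+O(s^3)$. By \eqref{eq:mom},
\[
\int_0^Tg_j(t)\frac{t^k}{k!}\,dt=\delta_{jk}+e_{jk},\qquad|e_{jk}|\le c|q_j|,\qquad k=0,1,2 .
\]
Let $\ell_0,\ell_1,\ell_2$ be the quadratic polynomials on $[0,1]$ with $\int_0^1\ell_k(t)t^m/m!\,dt=\delta_{km}$ for $m=0,1,2$, extended by zero. Define
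\[
h_j=g_j-\sum_{k=0}^2e_{jk}\ell_k .
\]
Then $\int_0^Th_jy\,dt-y_j=\int_0^Th_jy_{st}\,dt$. The terms with $\ell_k$ contribute at most $c|q_j|L$, and $L\le\min\{L_*,\sqrt TL\}$. The error bound now follows from \eqref{eq:rem}.

Finally, move the line of integration in \eqref{eq:F} to the imaginary axis. By Lemma \ref{lem:psi}(iv), $|F_j(i\xi)|\le cT^{2-j}/(1+\xi^2)$. Hence $\|g_j\|_{L^2}\le cT^{2-j}$, and the Cauchy--Schwarz inequality on $[0,T]$ gives the bound for $\|h_j\|_{L^1}$.
\hfill$\Box$
\medskip

By duality, the bound with $\sqrt{rT}L$ carries over to signals with values in a Banach space. It thus applies to every model of \cite{ZVS} whose transient is bounded and has a Laplace transform that is regular at zero. For the systems of Section \ref{sec:3} these properties are automatic, and the factor $\sqrt{rT}$ is not needed.

\begin{theorem}
\label{thm:mech}
Assume \eqref{eq:gap}, and let $E$ be as in Theorem \ref{thm:formula}. Let $r>0$ be such that $G_{st}(s)u_0$ is holomorphic for $|s|<r$, with norm at most $M_r$. Then the weights of Theorem \ref{thm:upper} for $\sigma=0$ satisfy
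\[
\left\|G_ju_0-\int_0^Th_j(t)\omega(t)\,dt\right\|\le c\,(E+M_r)\,r^j(rT)^{2-j}\exp\Big(-\frac{2rT}{3\sqrt3}\Big)
\]
for $T\ge1/r$ and $j=0,1,2$, where $c$ is an absolute constant. Every $r<1/\tau$ is admissible, with $E+M_r=E/(1-r\tau)$.
\end{theorem}
{\bf Proof} Let $\phi\in X$ with $\|\phi\|=1$, and put $y=\langle\omega,\phi\rangle$. By Lemma \ref{lem:H}, the functionals $\langle\pi_1\cdot,\phi\rangle$ and $\langle\pi_2\cdot,\phi\rangle$ on $H$ have norms at most $\tau$ and $1$. So \eqref{eq:trans} and \eqref{eq:dil} give $L_*\le E$. Since $Y_{st}(s)=\langle G_{st}(s)u_0,\phi\rangle/s$, the Schwarz lemma gives $M\le M_r$. Apply Theorem \ref{thm:upper} and take the supremum over $\phi$. The last assertion follows from \eqref{eq:bounds}.
\hfill$\Box$
\medskip

The last theorem shows that the order $T^{2-j}e^{-\gamma T}$ cannot be improved. This remains so for mechanical systems with a pure force input, a decaying transient, and a bounded damping that commutes with the stiffness. As usual in optimal recovery \cite{MR}, the proof exhibits a signal that is invisible on $[0,T]$. Time is again scaled such that $r=1$.

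\begin{theorem}
\label{thm:lower}
Let $0\le\sigma<r=1$. There are $c_1,T_0>0$, depending only on $\sigma$, such that the following holds for every $T\ge T_0$. There exist forms $a$, $d$ satisfying \eqref{eq:gap} with $\lambda=1$, $\mu=3$, $\beta=2$, and with $D$ bounded on $X$ and commuting with $K$, a load with $\|f\|_{V^*}\le1$, and a sensor $\phi\in X$ with $\|\phi\|\le1$, such that
\begin{itemize}
\item the transient of $\omega^f$ tends to zero;
\item $y=\langle\omega^f,\phi\rangle$ is of type $(\sigma,1)$, with $M+L_*\le1$;
\item $y=0$ on $[0,T]$, and $|y_j|\ge c_1T^{2-j}e^{-\gamma T}$ for $j=0,1,2$.
\end{itemize}
Consequently, every estimate of $y_j$ from the output on $[0,T]$ has an error of at least $c_1T^{2-j}e^{-\gamma T}$ for one of the two loads $\pm f$.
\end{theorem}
{\bf Proof} It suffices to obtain the bounds on $f$, $\phi$, and $M+L_*$ with $c$ in place of $1$, because $f$ and $\phi$ can then be rescaled.
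\smallskip

\noindent
{\bf Step 1: the signal.} Put $\varepsilon=1/T\le1$, $\Pi'=\Pi-\varepsilon$, and $\Gamma'=\Gamma-\varepsilon$. Then $\overline\Pi\subseteq\Pi'$, and the points of $\Gamma'$ satisfy $|s|\ge1$ and $-2\le\re s\le-\sigma-\varepsilon$. Define
\[
G_*(s)=s^{-2}e^{-T\psi(s+\varepsilon)},
\]
so that $|G_*(s)|\le|s|^{-2}$ on $\overline{\Pi'}$. Let $y$ be the inverse Laplace transform of $G_*(s)/s$. Since $e^{sT}G_*(s)=O(|s|^{-2})$ in the right half-plane, $y$ vanishes on $[0,T]$. The Laurent coefficients of $G_*$ at zero are
\[
y_2=e^{-T\psi(\varepsilon)},\qquad y_1=-T\psi'(\varepsilon)\,y_2,\qquad y_0=\tfrac12\big(T^2\psi'(\varepsilon)^2-T\psi''(\varepsilon)\big)y_2 .
\]
Because $\psi(\varepsilon)=\gamma+O(1/T)$ and $\psi'(0)>0$, the number $|y_j|$ is comparable to $T^{2-j}e^{-\gamma T}$ for large $T$. In particular, $|y_j|\le c$. Moving the inversion contour to $\Gamma'$ gives
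\[
y_{st}(t)=\frac1{2\pi i}\int_{\Gamma'}G_*(s)e^{st}\,\frac{ds}s,\qquad t\ge0 .
\]
For $s\in\Gamma'$, the function $e^{(s+\sigma)t}$ agrees on $t\ge0$ with the Fourier transform of a Cauchy probability distribution. Hence $L_*\le c$. The function $Y_{st}(s)=G_*(s)/s-y_2/s^3-y_1/s^2-y_0/s$ is holomorphic in $\Pi'$ and bounded by $c$ on the unit circle. Hence $M\le c$.
\smallskip

\noindent
{\bf Step 2: decomposition into oscillators.} The function
\[
R(s)=G_*(s)-\frac{y_2}{s^2}-\frac{3y_1}{s(s+3)}
\]
is holomorphic in $\Pi'$, and $|R(s)|\le c|s|^{-2}$ on $\overline{\Pi'}$. Let $\Gamma'_+$ be the upper half of $\Gamma'$. Since $R(\bar s)=\overline{R(s)}$, the inverse Laplace transform of $R$ is
\[
g_R(t)=\frac1\pi\im\int_{\Gamma'_+}R(s)e^{st}\,ds,\qquad t\ge0 .
\]
Closing the contour to the right gives $g_R(0)=0$. An oscillator with poles $s$, $\bar s$ and a real force input has a real multiple of $\im e^{st}$ as its impulse response. So the complex density $R(s)\,ds$ has to be replaced by a real one.

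Let $\chi$ map the unit disc conformally onto $\Delta=\{\re s<-\sigma,\ \im s>0,\ |s|>1\}$. Then $1/\chi$ maps the disc onto a bounded triangle whose sides are circular arcs or segments, with angles $\pi/2$, $\pi/2$, and $\pi/2+\alpha$. Near the preimage $\zeta_0$ of such a corner with angle $\pi\kappa$, the derivative of a conformal map is $O(|\zeta-\zeta_0|^{\kappa-1})$, see \cite[Section 3.4]{Pom}. Therefore $(1/\chi)'$ belongs to $L^{3/2}$ on the unit circle.

Put $z(\vartheta)=\chi(e^{i\vartheta})-\varepsilon$, and let $J$ be the parameter interval on which $z$ runs through $\Gamma'_+$. It does so upwards, and outside $J$ the value $z$ is real. Set $m=\pi^{-1}R(z)\,dz/d\vartheta$ on $J$ and $m=0$ elsewhere. Since $|z|\ge|\chi|$, there holds $|m|\le c|(1/\chi)'|$. Thus
\[
\|m\|_{L^{3/2}}\le c,\qquad \int\im m\,d\vartheta=g_R(0)=0 .
\]
Let a tilde denote the conjugate function on the circle. By the theorem of M.~Riesz \cite[Chapter 4]{Dur}, conjugation is bounded on $L^{3/2}$ and on $L^3$, and $\int\tilde uv=-\int u\tilde v$ for $u\in L^3$, $v\in L^{3/2}$. For $t\ge0$, the function $e^{tz}=u_t+iv_t$ is the boundary value of a bounded holomorphic function, so $u_t+\tilde v_t$ is constant. As $\im m$ has mean zero, it follows that $\int u_t\im m=\int v_t\,\widetilde{\im m}$. Since $v_t=0$ outside $J$,
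\begin{equation}
\label{eq:real}
g_R(t)=\int\big(v_t\re m+u_t\im m\big)\,d\vartheta=\int_Jn(\vartheta)\im e^{tz(\vartheta)}\,d\vartheta,
\end{equation}
where $n=\re m+\widetilde{\im m}$ is real and $\|n\|_{L^1}\le c$.
\smallskip

\noindent
{\bf Step 3: the system.} On $X=\mathbb C\times\mathbb C\times L^2(J)$ take
\[
a(w)=\int_J|z|^2|w_3|^2\,d\vartheta,\qquad d(w)=3|w_2|^2-2\int_J\re z\,|w_3|^2\,d\vartheta,
\]
with the maximal domain for $a$. Because $|z|\ge1$ and $2\varepsilon\le-2\re z\le\min\{4,2|z|^2\}$, these forms have the stated properties. Choose
\[
f=\big(y_2,\ 3y_1,\ \operatorname{sgn}(n)|n|^{1/2}\im z\big),\qquad\phi=\big(1,\ 1,\ |n|^{1/2}\big).
\]
Then $\|f\|_{V^*}\le c$ and $\|\phi\|\le c$. The Laplace transform of \eqref{eq:real} shows that
\[
\langle Z(s)^{-1}f,\phi\rangle=\frac{y_2}{s^2}+\frac{3y_1}{s(s+3)}+\int_J\frac{n\im z}{(s-z)(s-\bar z)}\,d\vartheta=G_*(s).
\]
Hence $\langle\omega^f,\phi\rangle=y$. The transient is zero in the first component and a multiple of $e^{-3t}$ in the second. In the third component the energy of every oscillator decreases to zero, so the transient tends to zero by dominated convergence.

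The loads $f$ and $-f$ produce the same output on $[0,T]$, while their coefficients differ by $2|y_j|$. This proves the last assertion.
\hfill$\Box$
\medskip

Theorems \ref{thm:upper} and \ref{thm:lower} together show that, for large $rT$, the smallest worst-case error for $y_j$ over the signals of type $(\sigma,r)$ with $M+L_*\le1$ is comparable to $r^j(rT)^{2-j}e^{-\gamma T}$. Since $L\le L_*$, the exponent $\gamma$ is also optimal on the larger class $M+L\le1$, where the two bounds differ by the factor $\sqrt{rT}$. The lower bound uses infinite-dimensional systems and one scalar output. It does not exclude faster rates on smaller classes, such as systems that are known to be undamped. Also, $1/\tau$ is only a computable lower bound for the largest admissible radius.

\section{Examples}
\label{sec:5}

In both examples $u_0=1$ and $B_1=0$.

\subsection{Vibrating string with a damper at a node}

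Consider a free string on $(0,1)$ with unit density and tension, a damper of strength $k>0$ at the midpoint, and a force at $x=1$. So $X=L^2(0,1)$, $V=H^1(0,1)$, and
\[
a(w)=\int_0^1|w'|^2\,dx,\qquad d(w)=k|w(\tfrac12)|^2,\qquad f=\delta_1 .
\]
The mode $\cos\pi x$ is excited by $f$ and lies in $\ker D$. Hence the transient does not decay, and the theorems of \cite{ZVS} do not apply.

Here $N_0=\{0\}$ and $N_1$ consists of the constants. Thus $P=0$, $Qg=\langle g,1\rangle/k$, and $(I-DQ)f=\delta_1-\delta_{1/2}$. Up to a constant, $S$ maps this load to $\max\{x-\frac12,0\}$, and $I-QD$ subtracts the value at the midpoint. Theorem \ref{thm:formula} gives
\[
\omega_2=0,\qquad\omega_1=\frac1k,\qquad\omega_0(x)=\max\{x-\tfrac12,0\}-\frac1{k^2}.
\]

For every $s$, the operator $Z(s)$ is a compact perturbation of $K+1$, so it is invertible when it is injective. Splitting into functions that are odd and even about the midpoint shows that for $s\ne0$ injectivity fails only if
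\[
\cosh(s/2)=0\qquad\mbox{or}\qquad2\sinh(s/2)+k\cosh(s/2)=0 .
\]
For $k=2$ the second equation has no solutions, and so every $r<\pi$ is admissible in Theorem \ref{thm:mech}. Although the string keeps vibrating, its compliance is recovered from the step response with an error $O(e^{-\gamma'T})$ for any chosen $\gamma'<2\pi/(3\sqrt3)\approx1.209$.

\subsection{Euler--Bernoulli beam with internal and boundary damping}

Consider a free beam on $(0,l)$ with constant mass per unit length $m$, so that $\|w\|^2=m\int_0^l|w|^2dx$ and $V=H^2(0,l)$. A force and a damper of strength $k>0$ act at $x=l$, and
\[
a(w)=\int_0^lEI(x)|w''|^2\,dx,\qquad d(w)=k|w(l)|^2+\int_0^l\eta(x)|w''|^2\,dx,\qquad f=\delta_l .
\]
The bending stiffness $EI$ is bounded and bounded away from zero, and the internal damping $\eta\ge0$ is bounded. The space $N_0$ is spanned by $l-x$, and $N_1$ by $3x-l$. It follows that $Pf=0$, $Qf=(3x-l)/(2lk)$, and $DQf=f$. So the first term in \eqref{eq:C} vanishes on $f$, and
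\[
\omega_2=0,\qquad\omega_1(x)=\frac{3x-l}{2lk},\qquad\omega_0(x)=-Q^2f=m\,\frac{l-3x}{8k^2}.
\]
For constant $EI$ and $\eta=0$ these are the expressions found in \cite[Section 5.2]{ZVS}. The computation shows that they depend neither on the stiffness profile nor on the internal damping.

\end{document}
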